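# Sharp Limits of Spectral Series Conditional Density Estimation under Clustered Designs and Higher-Moment Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

With unlimited unlabeled data, the spectral series estimator of Izbicki and Lee (2016) expands $f(z|x)$ in the Laplace–Beltrami eigenfunctions of the covariate manifold and attains the minimax rate in integrated squared error. We determine how far this guarantee extends. We work on an arbitrary closed manifold of dimension $p\ge2$, with conditional densities that are Lipschitz in $x$ and Sobolev in $z$. The design density is bounded below and bounded in $L^r$, and the loss is the $q$-th moment of the error over $x$. For all $q\ge 2$ and $r\ge 1$ we find the exact worst-case rate exponent of the best-tuned series. In squared error, the minimax exponent survives if and only if $r\ge p/2$. For bounded designs, it survives if and only if $q\le 2(p+1)/(p-1)$. If $r<p/4$, or if $q=\infty$ and $p\ge4$, a single distribution makes the series inconsistent under every choice of cutoffs. Tapering the series restores the minimax exponent throughout.

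## 1 Introduction

An estimate of a conditional density $f(z|x)$ is usually consulted one object at a time. In a redshift catalog, for example, it matters whether the error is spread evenly over the galaxies or concentrated on a few of them. The objects are also unevenly distributed, and an error committed on a dense cluster is paid many times over. Both concerns depend on *where* in the covariate space an estimator makes its errors.

Izbicki and Lee (2016) estimate $f(z|x)$ by a truncated series in the eigenfunctions of a kernel operator. Their Theorem 1 treats covariates on a $p$-dimensional manifold and densities with $\beta$ derivatives in $z$ and one in $x$. With unlimited unlabeled data, it gives the optimal rate $n^{-2\beta/(2\beta+1+\beta p)}$ for the squared error averaged over the covariate distribution $P$. The kernel in that theorem is renormalized so that the limiting basis does not depend on $P$.

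Several works establish optimal $L^2$ rates for related series, with either population eigenfunctions (Hendriks, 1990) or graph eigenvectors (Green et al., 2021). Uniform bounds for series estimators typically involve the Lebesgue constant of the basis (Belloni et al., 2015), and smooth cutoffs are a known way to avoid it (Kerkyacharian et al., 2012). In harmonic analysis, it is classical that a sharp cutoff can focus its error at a point (Pinsky, 1994). On spheres, a cutoff at frequency $K$ has Lebesgue constant of order $K^{(p-1)/2}$ (see Kushpel, 2015). A Lebesgue constant, however, describes the worst function for a *given* cutoff. It does not give the rate of a method that, like that of Izbicki and Lee, selects the cutoff from the data.

This paper addresses two questions. (i) How strongly may the covariates cluster before the tuned series loses the optimal rate? (ii) For which higher moments of the error does that rate hold?

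We answer both for the limiting basis, on every closed manifold of dimension $p\ge2$, with matching exponents beyond the thresholds. Tuning changes the answer. In squared error, with designs bounded in $L^r$, every prescribed sequence of cutoffs fails when $r<p$, whereas validation succeeds up to logarithms down to $r=p/2$.

The main new ingredient is one conditional density that defeats all cutoffs simultaneously. It is built from patterns resembling the Fresnel zone plates of optics. The matching upper bound adapts the localization argument of Stein and Fefferman (Fefferman, 1973; Sogge, 1987). We combine it with averaging over the cutoff, an idea familiar from square functions and strong summability (Carbery et al., 1988; Kim and Seeger, 2019). To our knowledge, the exact rates under tuning are new.

Sec. 2 defines the estimator, Sec. 3 states the results, Sec. 4 works out examples, and Sec. 5 concludes. All proofs are in the Appendix.

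## 2 Methodology

Let $(Z_1,X_1),\dots,(Z_n,X_n)$ be i.i.d., with $Z\in[0,1]$ and $X\sim P$ on a smooth, compact, connected submanifold $M$ without boundary, of dimension $p\ge2$. Write $d$ for geodesic distance, $\mu$ for the volume measure normalized to mass one, and $\rho=dP/d\mu$.

**The basis.** Fix a real orthonormal basis of $L^2(\mu)$ with $-\Delta\psi_j=\nu_j^2\psi_j$ and $0=\nu_1<\nu_2\le\cdots$. For $H=L^2[0,1]$ we use the Fourier basis $\phi_1=1$, $\phi_{2i}=\sqrt2\cos2\pi iz$, $\phi_{2i+1}=\sqrt2\sin 2\pi iz$. Let $f_i(x)=\int f(z|x)\phi_i(z)\,dz$.

**The estimator.** We study

$$
\widehat f_{I,J}(z|x)=\sum_{i\le I}\sum_{j\le J}\widehat\beta_{ij}\phi_i(z)\psi_j(x),
\qquad
\widehat\beta_{ij}=\frac1n\sum_{k=1}^n\frac{\phi_i(Z_k)\psi_j(X_k)}{\rho(X_k)}. \tag{1}
$$

This is the spectral series with the renormalized kernel, in the limit of unlimited unlabeled data and vanishing bandwidth. Indeed, for smooth positive $\rho$, the eigenfunctions of the renormalized diffusion operator tend to those of $\Delta$, and its stationary law tends to $\mu$ (Coifman and Lafon, 2006). The coefficients are averages weighted by the stationary density relative to $P$ (Lee and Izbicki, 2016, Eq. 12), which becomes $1/\rho$. We take (1) as the definition for general $\rho$. As in Theorem 1 of Izbicki and Lee, the series is not post-processed into a bona fide density.

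### 2.1 Loss Functions and Tuning

For $2\le q\le\infty$, let

$$
\ell_q(\widehat f)=\Big\|\,\|\widehat f(\cdot|x)-f(\cdot|x)\|_H\Big\|_{L^q(P)}.
$$

The loss of Izbicki and Lee is $\ell_2^2$. Their tuning rule, which we call *validation*, minimizes the average of $\|\widehat f_{I,J}(\cdot|X)\|_H^2-2\widehat f_{I,J}(Z|X)$ over an independent sample. Our main lower bound concerns $\inf_{I,J}\ell_q(\widehat f_{I,J})$, so it covers validation, every other tuning rule, and an oracle that knows $f$.

## 3 Theory

Fix $1\le r\le\infty$ and $\beta>1/2$. Let $\mathcal F_r$ be the set of pairs $(\rho,f)$ satisfying the following.

**Assumption 1 (Design).** $\rho\ge1/2$ and $\|\rho\|_{L^r(\mu)}\le2$.

**Assumption 2 (Smoothness in $z$).** $\sum_i i^{2\beta}f_i(x)^2\le2$ for every $x$.

**Assumption 3 (Smoothness in $x$).** $\|f(\cdot|x)-f(\cdot|y)\|_H\le d(x,y)$ for every $x,y$.

Smaller values of $r$ permit tighter clusters. Assumptions 2 and 3 are uniform versions of the integrated smoothness conditions of Izbicki and Lee, so the densities in our lower bounds also satisfy those conditions. Assumption 2 implies that $f$ is bounded.

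Define

$$
\frac1Q=\frac1q\Big(1-\frac1r\Big),\qquad \sigma=\frac{p-1}2-\frac pQ,\qquad
\kappa=\max\Big\{0,\ \sigma-\frac12,\ \frac p{p+1}\Big(\sigma-\frac1q\Big)\Big\}, \tag{2}
$$

and

$$
\alpha(t)=\Big(2+\frac1\beta+\frac p{1-t}\Big)^{-1}\quad(0\le t<1),\qquad \alpha(1)=0.
$$

The semi-supervised rate of Izbicki and Lee is $\ell_2=O_P(n^{-\alpha(0)})$. This is the usual minimax rate for such anisotropic smoothness (cf. Efromovich, 2007).

Below, "with high probability" means with probability tending to one, uniformly over the pairs considered. Constants may depend on $M,\beta,q,r$ and other fixed parameters, but not on $n$.

**Theorem 1 (Lower bound for every tuning).**

(a) *If $0<\kappa\le1$ and $\delta>0$, there is a pair in $\mathcal F_r$, not depending on $n$, such that with high probability*

$$\inf_{I,J\ge1}\ell_q(\widehat f_{I,J})\ge n^{-\alpha(\kappa)-\delta}.$$

(b) *If $\kappa>1$, there are a pair in $\mathcal F_r$ and a constant $c>0$ such that $\inf_{I,J\ge1}\ell_q(\widehat f_{I,J})\ge c$ with high probability.*

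*For $r=\infty$ one may take $\rho=1$. For $r<\infty$ one may take $\rho$ smooth if it is allowed to depend on $n$.*

**Theorem 2 (Matching upper bound).** *Suppose that $\kappa<1$. Uniformly over $\mathcal F_r$, with high probability,*

$$\ell_q(\widehat f_{I,J})\le Cn^{-\alpha(\kappa)}\log^2n$$

*in each of the following cases.*

(a) *$I=\lceil n^{\alpha(\kappa)/\beta}\rceil$ and $J=\#\{j:\nu_j\le k\}$, where $k$ is drawn uniformly from $[K,2K]$ with $K=n^{\alpha(\kappa)/(1-\kappa)}$.*

(b) *$q=2$, and $(I,J)$ is chosen by validation on $n$ further observations, among all $I,J\ge\log^2n$ with $IJ\le n$.*

Thus, for $\kappa<1$, the best-tuned series behaves in the worst case as though the manifold had dimension $p/(1-\kappa)$. The next result shows that prescribed cutoffs fail sooner, and that the estimation problem itself has not become harder.

Fix a smooth even function $\eta:\mathbb R\to[0,1]$, equal to one on $[-\frac12,\frac12]$ and supported in $[-1,1]$.

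**Proposition 3 (Prescribed and tapered cutoffs).**

(a) *Let $0<\sigma'<\min(\sigma,1)$. For every deterministic sequence $(I_n,J_n)$ there are pairs $(\rho_n,f_n)\in\mathcal F_r$ such that $\ell_q(\widehat f_{I_n,J_n})\ge cn^{-\alpha(\sigma')}/\log n$ with high probability.*

(b) *Let $K=n^{\alpha(0)}$, $I=\lceil K^{1/\beta}\rceil$ and $\widetilde f=\sum_{i\le I}\sum_j\eta(\nu_j/K)\widehat\beta_{ij}\phi_i\psi_j$. Uniformly over $\mathcal F_1$, with high probability, $\ell_\infty(\widetilde f)\le Cn^{-\alpha(0)}\log n$.*

## 4 Examples

### 4.1 Squared Error with Clustered Covariates

For $q=2$, Eq. (2) gives

$$\sigma=\frac p{2r}-\frac12,\qquad \kappa=\Big(\frac p{2r}-1\Big)_+.$$

The tuned series has the optimal exponent exactly when $r\ge p/2$, and it can be inconsistent when $r<p/4$. For $p/2\le r<p$, validation attains the optimal exponent although no deterministic sequence of cutoffs does, even when $\beta$ and $p$ are known.

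The cause is that the basis is orthogonal for $\mu$ while the loss is weighted by $P$. Truncation can amplify oscillations of $f$ in the surrounding region into a large error on a cluster. There is no conflict with the theorem of Izbicki and Lee, which concerns a fixed regular design.

### 4.2 Higher Moments with Uniform Covariates

For $r=\infty$, Eq. (2) gives

$$\kappa=p\Big(\frac1{q_c}-\frac1q\Big)_+,\qquad q_c=\frac{2(p+1)}{p-1}.$$

The threshold $q_c$ is the Stein–Tomas exponent of Fourier restriction theory, and the lower bound holds with $\rho=1$.

On the round sphere, this example does not depend on the normalization or the bandwidth $\epsilon$ of the Gaussian kernel. The normalizing factors are constant. By the Funk–Hecke formula, the eigenvalue on harmonics of degree $l$ is proportional to the modified Bessel function of order $l+(p-1)/2$ at $1/(2\epsilon)$, which decreases strictly in $l$. So, with a fixed basis in each eigenspace, every population version of the Gaussian spectral series equals (1).

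The table lists the effective dimension $p/(1-\kappa)$ in two cases. The symbol $\infty$ means that there is no polynomial rate, and × means inconsistency.

| $p$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|
| $q=2,\ r=2$ | 2 | 3 | 4 | 20/3 | 12 | 28 | $\infty$ | × |
| $q=\infty,\ \rho=1$ | 3 | 12 | × | × | × | × | × | × |

## 5 Conclusions

Under Assumptions 1–3, the optimal exponent of the semi-supervised spectral series extends exactly to the region $\kappa=0$. Outside it, no tuning of the cutoffs recovers that exponent. Tapering does, and it uses the same coefficients.

Our results concern the limiting basis and the raw series. We have not determined the exponents for eigenvectors computed from finitely many points, or after post-processing into a bona fide density.

## Appendix

### A.1 Spectral Preliminaries

Let $\Lambda=\sqrt{-\Delta}$, and let $S_J$ be the projection onto $\psi_1,\dots,\psi_J$. For $H$-valued functions, $|\cdot|$ denotes the norm of $H$. Norms are taken with respect to $\mu$ unless $P$ is indicated. The letter $N$ denotes an arbitrarily large fixed exponent. We use four standard facts.

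**(F1) Local Weyl law** (Hörmander, 1968). Uniformly in $x$,

$$\sum_{\nu_j\le\nu}\psi_j(x)^2=c_M\nu^p+O\big((1+\nu)^{p-1}\big).$$

Hence $1+\nu_J\asymp J^{1/p}$ and $\sum_{j\le J}\psi_j(x)^2\asymp J$. Also $\sum_{\nu_j\in[u,u+1)}|\psi_j(x)\psi_j(y)|\lesssim(1+u)^{p-1}$.

**(F2) Cluster bound** (Sogge, 1988). Let $\Pi_u$ project onto the frequencies in $[u,u+1)$. For $q_c\le Q\le\infty$,

$$\|\Pi_uF\|_Q\lesssim(1+u)^{(p-1)/2-p/Q}\|F\|_2.$$

By Minkowski's inequality this also holds for $H$-valued $F$.

**(F3) Finite propagation speed.** If $h$ is an even Schwartz function whose Fourier transform is supported in $[-s,s]$, the kernel of $h(\Lambda)$ vanishes for $d(x,y)>s$.

Splitting the Fourier transform of $\eta$ dyadically and using (F1) and (F3) bounds the kernel of $\eta(\Lambda/K)$ by $C_NK^p(1+Kd)^{-N}$. This operator preserves constants, so Assumption 3 gives

$$\|f-\eta(\Lambda/K)f\|_\infty\lesssim K^{-1}.\tag{3}$$

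**(F4) Bernstein's gradient inequality** (see Imekraz and Ouhabaz, 2022). A function $V$ with frequencies at most $K$ satisfies $\|\nabla V\|_\infty\lesssim K\|V\|_\infty$.

Fix a real even Schwartz function $\zeta$ whose Fourier transform equals one near zero and is supported in $|t|<\min(1,\operatorname{inj}(M)/4)$. Then $\int\zeta=1$, and all higher moments of $\zeta$ vanish. Set

$$D(\nu,x,y)=\sum_j\zeta(\nu-\nu_j)\psi_j(x)\psi_j(y).$$

The following description of $D$ is also standard.

**Lemma 4.** *For large $\nu$, writing $d=d(x,y)$,*

$$
D=\nu^{p-1}\sum_\pm e^{\pm\mathrm i\nu d}\,b_\pm(\nu,x,y)+O(\nu^{-N}),\qquad
|\partial_\nu^lb_\pm|\le C_l\,\nu^{-l}(1+\nu d)^{-(p-1)/2}.
$$

*Moreover, $D\gtrsim\nu^{p-1}$ when $\nu d$ is below a small constant.*

*Proof.* By Canzani and Hanin (2015, Proposition 8), for $t$ in the support of $\widehat\zeta$ the kernel of $e^{-\mathrm it\Lambda}$ equals, up to a smooth function,

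$$\vartheta(x,y)\int_{T_y^*M}e^{\mathrm i\langle\exp_y^{-1}x,\xi\rangle-\mathrm it|\xi|}\,b(t,y,\xi)\,d\xi.$$

Here $b-1$ is a symbol of order $-1$. The function $\vartheta$ is smooth, supported where $d<\operatorname{inj}(M)$, and a positive constant on the diagonal.

Integrating against $(2\pi)^{-1}\widehat\zeta(t)e^{\mathrm it\nu}$ gives

$$D=\vartheta\int e^{\mathrm i\langle\exp_y^{-1}x,\xi\rangle}B(\nu-|\xi|,y,\xi)\,d\xi+O(\nu^{-N}).$$

The function $B(\tau,y,\xi)$ is Schwartz in $\tau$, and is a symbol of order zero in $\xi$ with leading term $\zeta(\tau)$. Use polar coordinates with $|\xi|=\nu-\tau$, cutting off smoothly to $|\tau|\le\nu/2$ at a cost $O(\nu^{-N})$. Stationary phase on the sphere gives the factors $e^{\pm\mathrm i(\nu-\tau)d}$, with amplitudes that obey the stated bounds and decay rapidly in $\tau$. Integrating in $\tau$ proves the first claim.

For $\nu d\le1$, the same formula gives $D=c\nu^{p-1}(1+O(\nu d+\nu^{-1}))$ with $c>0$. ∎

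### A.2 A Function That Defeats Every Cutoff

Fix $0<a<1$ and $0<\gamma<1-a$. For large $K$, put

$$
s=K^{-a},\qquad W=K^{1-\gamma},\qquad \theta=sW,\qquad
A=(Ks)^{(p-1)/2}\theta^{-1/2}=K^{(1-a)(p-2)/2+\gamma/2}.
$$

Both $\theta$ and $A$ are positive powers of $K$. Given $k_0\in[K,2K]$ and $y\in M$, define

$$
h(\nu)=\eta\Big(\frac{\nu-k_0}{2W}\Big)e^{\mathrm i\Phi(\nu)},\qquad
\Phi(\nu)=s(\nu-k_0)+\frac{s(\nu-k_0)^2}{8W},
$$

$$
U(x)=sK^{1-p}\sum_jh(\nu_j)\psi_j(x)\psi_j(y).
$$

We call $U$ a *plate* with center $y$ and window $[k_0-2W,k_0+2W]$. The next lemma says that a plate is uniformly small, yet any cutoff in the middle of its window leaves an error of order one at its center.

**Lemma 5.** *The following hold uniformly in $k_0,y,J$ as $K\to\infty$, for some $c_0>0$.*

(i) *$|U|\lesssim A^{-1}$ everywhere, and $|U(x)|\lesssim K^{-N}$ if $d(x,y)\ge2s$.*

(ii) *If $|\nu_J-k_0|\le W$ and $d(x,y)\le c_0/K$, then $|(U-S_JU)(x)|\gtrsim1$.*

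(iii) *If $d(x,y)\ge2s$, then $|(U-S_JU)(x)|=o(1)$.*

*Proof.* We first replace the sums by integrals. On the window,

$$s/2\le\Phi'\le3s/2,\qquad \Phi''=s/(4W),\qquad |h^{(l)}|\lesssim s^l.$$

It follows that $|h-h*\zeta|(\nu)\lesssim K^{-N}(1+\nu)^{-N}$ for $\nu\ge0$. For $\nu\le4K$, use Taylor's formula and the vanishing moments of $\zeta$. For $\nu>4K$, use the decay of $\zeta$.

Let $k=\nu_J$. If $k$ is outside the window, then $U-S_JU$ is $U$ or $0$, and (iii) follows from (i). Otherwise, the decay of $\zeta$ gives

$$
\big|h(\nu_j)\mathbf 1_{j>J}-\big((h\mathbf 1_{(k,\infty)})*\zeta\big)(\nu_j)\big|
\lesssim(1+|\nu_j-k|)^{-N}+K^{-N}(1+\nu_j)^{-N}.
$$

This includes the indices with $\nu_j=k$. Summing over unit intervals by (F1), we obtain

$$
U=sK^{1-p}\int hD\,d\nu+O(K^{-N}),\qquad
U-S_JU=sK^{1-p}\int_k^\infty hD\,d\nu+O(s). \tag{4}
$$

By Lemma 4, up to $O(K^{-N})$ we have $K^{1-p}hD=\sum_\pm v_\pm e^{\mathrm i\Phi_\pm}$. Here $\Phi_\pm=\Phi\pm\nu d$, and $v_\pm$ is supported in the window with

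$$|v_\pm^{(l)}|\lesssim W^{-l}(1+Kd)^{-(p-1)/2}.$$

If $s/4<d<2s$, van der Corput's second-derivative test gives

$$|U|\lesssim s\,(W/s)^{1/2}(Ks)^{-(p-1)/2}=A^{-1}.$$

For all other $d$ we have $|\Phi_\pm'|\ge s/4$. Each integration by parts then gains a factor $\theta^{-1}$, so $|U|\lesssim K^{-N}$. This proves (i).

For these same $d\notin(s/4,2s)$, two integrations by parts in the second integral of (4) give

$$
U-S_JU=\mathrm is\sum_\pm\frac{v_\pm(k)e^{\mathrm i\Phi_\pm(k)}}{\Phi'(k)\pm d}+O(\theta^{-1}+s).
$$

If $d\ge2s$, the main term is $O((Ks)^{-(p-1)/2})=o(1)$, which proves (iii).

If $d\le c_0/K$, then $d=o(s)$. If also $|k-k_0|\le W$, the right side equals

$$\mathrm ie^{\mathrm i\Phi(k)}\frac{s}{\Phi'(k)}K^{1-p}D(k,x,y)+o(1).$$

The last claim of Lemma 4 now gives (ii). ∎

**Lemma 6.** *Let $0<\kappa'<\kappa$. There are a Lipschitz function $g:M\to\mathbb C$ and a density $\rho$ satisfying Assumption 1 such that*

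$$\|g-S_Jg\|_{L^q(P)}\gtrsim J^{(\kappa'-1)/p}\qquad\text{for all }J\ge1.\tag{5}$$

*For $r=\infty$ one may take $\rho=1$. For each $n$, (5) holds for all $J\le n$ with a smooth $\rho$ and a constant independent of $n$.*

*Proof.* Require in addition that $\gamma<pa$. Fix two balls $\Omega_0,\Omega_1\subset M$ with disjoint closures.

*The function.* At each level $l\ge l_0$, with $l_0$ large, take $K=2^l$ and write $A_l$ for the corresponding $A$. For $t=0,\dots,\lfloor K^\gamma\rfloor$, let $U_{l,t}$ be a plate with $k_0=K+tW$ and center $y_{l,t}\in\Omega_{l\bmod2}$. Choose the centers of each level to be $5s$-separated, which is possible because $K^\gamma=o(s^{-p})$. By Lemma 5(i),

$$A_l\sum_t|U_{l,t}|\lesssim1.\tag{6}$$

The frequencies at level $l$ are at most $3\cdot2^l$. So (F4) shows that

$$g=\sum_{l\ge l_0}l^{-2}2^{-l}A_l\sum_tU_{l,t}$$

is bounded and Lipschitz.

*The design.* Let $B_{l,t}$ be the ball of radius $c_0/K$ about $y_{l,t}$. Let $0\le\chi_l\le1$ be smooth, equal to one on $\bigcup_tB_{l,t}$, and supported in the doubled balls. Put

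$$\rho_0=\sum_{l\ge l_0}\frac{\chi_l}{l^2\|\chi_l\|_r},\qquad \rho=1+\rho_0-\int\rho_0\,d\mu.$$

Since $\|\rho_0\|_r\le1/2$, Assumption 1 holds. Since $\|\chi_l\|_r\lesssim K^{(\gamma-p)/r}$,

$$P(B_{l,t})\gtrsim l^{-2}K^{-p+(p-\gamma)/r}.\tag{7}$$

For $r=\infty$, (7) also holds with $\rho=1$.

*The error.* Let $J$ be large. Choose $l$ with $\nu_J\in[K,2K]$, and then $t$ with $|\nu_J-K-tW|\le W$. On $B_{l,t}$, the plates contribute to $g-S_Jg$ as follows.

- Plates with windows below $\nu_J$ contribute nothing.
- Plates with windows above $\nu_J$ have level at least $l-1$. By (6), they contribute $O(K^{-1})$ in total.
- The plate $U_{l,t}$ contributes a term of modulus $\gtrsim l^{-2}A_l/K$, by Lemma 5(ii).
- Boundedly many other windows contain $\nu_J$, all at levels $l-1$, $l$ or $l+1$. Their centers are $5s$-separated from $y_{l,t}$ or lie in the other ball $\Omega$. By Lemma 5(iii), they contribute $o(l^{-2}A_l/K)$.

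As $A_l$ is a positive power of $K$, we conclude that $|g-S_Jg|\gtrsim l^{-2}A_l/K$ on $B_{l,t}$. Together with (7),

$$
\|g-S_Jg\|_{L^q(P)}\gtrsim l^{-3}K^{\kappa(a,\gamma)-1},\qquad
\kappa(a,\gamma)=\frac{(1-a)(p-2)+\gamma}2-\frac pQ-\frac\gamma{qr}.
$$

The closure of the admissible region $0<\gamma<\min(pa,1-a)$ contains the points $(0,0)$ and $(\frac1{p+1},\frac p{p+1})$. Using $1/Q+1/(qr)=1/q$, the values of $\kappa(a,\gamma)$ at these points are

$$\sigma-\frac12\qquad\text{and}\qquad\frac p{p+1}\Big(\sigma-\frac1q\Big).$$

Some admissible choice therefore has $\kappa(a,\gamma)>\kappa'$, and (5) follows for large $J$. In particular, $g$ is not a finite sum of eigenfunctions. Since $\rho\ge1/2$, this gives (5) for the remaining $J$ as well.

Finally, the values $J\le n$ use only finitely many levels. Keeping only those levels in $\rho_0$ gives a smooth design. ∎

### A.3 The Error at a Typical Cutoff

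**Lemma 7.** *Let $\rho$ satisfy Assumption 1, let $F:M\to H$ have $\|F\|_\infty\le1$, and let $K$ be large. For all $k\in[K,2K]$ outside a set of measure $O(K/\log K)$,*

$$\|\mathbf 1_{[0,k]}(\Lambda)F\|_{L^q(P)}\lesssim K^\kappa\log^2K.$$

*Proof.* *Decomposition.* Let $\zeta_s(\nu)=s\zeta(s\nu)$ and $\mathbf 1_k=\mathbf 1_{[-k,k]}$. Let $s_0\in[1/K,2/K)$ be a power of two. With $s$ running over powers of two,

$$
\mathbf 1_k=\mathbf 1_k*\zeta_{s_0}+\sum_{2s_0\le s\le1}\mathbf 1_k*(\zeta_s-\zeta_{s/2})+(\mathbf 1_k-\mathbf 1_k*\zeta_1).
$$

Assign the scale $s_0$ to the first piece and the scale $1$ to the last. There are $O(\log K)$ pieces. A piece $h$ of scale $s$ satisfies $|h(\nu)|\lesssim(1+s|\nu-k|)^{-N}$ for $\nu\ge0$. Its kernel vanishes for $d>Cs$: this follows from (F3), and for the last piece from the compactness of $M$.

*Localization.* Fix a piece and put $R=Ks\ge1$. Partition $M$ into $O(s^{-p})$ cells $B$ of diameter at most $s$. Let $F_B$ be the restriction of $F$ to the $Cs$-neighborhood of $B$, so that $h(\Lambda)F=h(\Lambda)F_B$ on $B$. Define

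$$E_B(k)=s^{-p}\sum_{u=0}^\infty(1+s|u-k|)^{-2}\|\Pi_uF_B\|_2^2.$$

Since $\|F_B\|_2^2\lesssim s^p$,

$$E_B(k)\lesssim1,\qquad \frac1K\int_K^{2K}E_B(k)\,dk\lesssim\frac1R.\tag{8}$$

Let $Q_*=\max(Q,q_c)$ and $\sigma_*=(p-1)/2-p/Q_*=\max(\sigma,1/q_c)$. We apply (F2), the bound $1+u\lesssim K(1+s|u-k|)$, and Cauchy–Schwarz:

$$
\|h(\Lambda)F_B\|_{Q_*}\lesssim K^{\sigma_*}\sum_u\frac{\|\Pi_uF_B\|_2}{(1+s|u-k|)^2}
\lesssim K^{\sigma_*}s^{(p-1)/2}E_B^{1/2}=R^{\sigma_*}s^{p/Q_*}E_B^{1/2}.
$$

Hölder's inequality on $B$, used twice, now gives

$$
\|h(\Lambda)F\|_{L^q(B,P)}\le\|\rho\|_{L^r(B)}^{1/q}\|h(\Lambda)F_B\|_{L^Q(B)}
\lesssim R^{\sigma_*}w_B^{1/q}E_B^{1/2},
$$

where $w_B=s^{p(1-1/r)}\|\rho\|_{L^r(B)}$. Hölder's inequality over the cells gives $\sum_Bw_B\lesssim1$. Summing the last display in $\ell^q$,

$$
\|h(\Lambda)F\|_{L^q(P)}\lesssim R^{\sigma_*}\Big(\sum_Bw_BE_B\Big)^{1/q}\Big(\max_BE_B\Big)^{1/2-1/q}.\tag{9}
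$$

*Choice of the cutoff.* By (8) and Markov's inequality, outside a set of $k$ of measure $O(K/\log^2K)$,

$$\sum_Bw_BE_B\le\frac{\log^2K}R,\qquad \sum_BE_B\le\frac{s^{-p}\log^2K}R.$$

For such $k$ we have $\max_BE_B\lesssim(G/R)\log^2K$, where $G=\min(R,s^{-p})$. So (9) is at most a constant times

$$R^{\sigma_*-1/2}\,G^{1/2-1/q}\,\log K.$$

If $Q<q_c$, then $q<q_c$, and the factor in front of $\log K$ is at most $R^{1/q_c-1/q}\le1$.

If $Q\ge q_c$, then $\sigma_*=\sigma$, and the logarithm of that factor is piecewise linear in $\log s$. Its maximum is attained at $s=1/K$, $s=K^{-1/(p+1)}$ or $s=1$. The corresponding values are

$$1,\qquad K^{\frac p{p+1}(\sigma-1/q)},\qquad K^{\sigma-1/2},$$

and each is at most $K^\kappa$. Summing the bounds and the exceptional sets over the pieces completes the proof. ∎

### A.4 The Stochastic Error

Write $\widehat f_{i}^J=\sum_{j\le J}\widehat\beta_{ij}\psi_j$, whose mean is $S_Jf_i$. Let

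$$V_{I,J}=\sum_{i\le I,\,j\le J}(\widehat\beta_{ij}-\mathbb E\widehat\beta_{ij})^2.$$

This is nondecreasing in $I$ and $J$. By orthogonality and $\rho\ge1/2$,

$$\ell_q(\widehat f_{I,J})^2\ge\ell_2(\widehat f_{I,J})^2\ge\frac12\Big(V_{I,J}+\sum_{i>I}\|f_i\|_2^2\Big).\tag{10}$$

**Lemma 8.** *Uniformly over $\mathcal F_1$:*

(a) *With high probability, $\|\widehat f_i^J-S_Jf_i\|_\infty\lesssim\sqrt{J/n}\,\log n$ for all $i,J\le n$.*

(b) *For some $c>0$ and all $I,J$, we have $\Pr(V_{I,J}<cIJ/n)\lesssim1/n+1/(IJ)$.*

*Proof.* (a) The value $\widehat f^J_i(x)$ is an average of copies of $\phi_i(Z)\sum_{j\le J}\psi_j(x)\psi_j(X)/\rho(X)$. By (F1), this variable is $O(J)$ and has second moment $O(J)$. Apply Bernstein's concentration inequality, with a union bound over $i$, $J$ and a net of $M$ of size $n^{O(1)}$. Such a net suffices because $\|\nabla\psi_j\|_\infty$ grows polynomially in $j$.

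(b) We may assume that $IJ$ is large. Let $\xi$ be the centered version of the vector $(\phi_i(Z)\psi_j(X)/\rho(X))_{i\le I,j\le J}$, and let $\Sigma$ be its covariance matrix. Then $|\xi|^2\lesssim IJ$ and $\|\Sigma\|_{\rm op}\le\sup f/\rho\lesssim1$.

We also have $\sum_{i\le I}\phi_i^2\ge I/2$ and $\mathbb E\rho(X)^{-2}\ge1$, while the mean that was subtracted has squared norm at most $2$. By (F1), $\mathbb E|\xi|^2\gtrsim IJ$. As $V_{I,J}$ is the squared norm of an average of $n$ copies of $\xi$,

$$
\mathbb EV_{I,J}\gtrsim\frac{IJ}n,\qquad
\operatorname{Var}V_{I,J}\le\frac{\mathbb E|\xi|^4}{n^3}+\frac{2\operatorname{tr}\Sigma^2}{n^2}\lesssim\frac{(IJ)^2}{n^3}+\frac{IJ}{n^2}.
$$

Chebyshev's inequality gives the claim. ∎

### A.5 Proofs of the Main Results

**Proof of Theorem 1.** Take $g$ and $\rho$ from Lemma 6, and set

$$
f(z|x)=1+c_1\operatorname{Re}\big(g(x)e^{2\pi\mathrm iz}\big)+c_1\sum_{i\ge4}\frac{\phi_i(z)}{i^{\beta+1/2}\log i}.\tag{11}
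$$

The last series converges absolutely because $\beta>1/2$. For small $c_1$, the function $f$ is a positive conditional density satisfying Assumptions 2 and 3.

Project the error onto $\phi_2$ and $\phi_3$. By (5) and Lemma 8(a), with high probability,

$$\ell_q(\widehat f_{I,J})\ge cJ^{(\kappa'-1)/p}-C\sqrt{J/n}\,\log n\qquad\text{for all }I\ge3,\ J\le n.\tag{12}$$

(a) Take $\kappa'<\kappa$ with $\alpha(\kappa')<\alpha(\kappa)+\delta$. Put

$$\omega=n^{-\alpha(\kappa')},\qquad I_0=\lceil\omega^{-1/\beta}\rceil,\qquad J_0=\lceil\omega^{-p/(1-\kappa')}\rceil,$$

so that $I_0J_0/n\asymp\omega^2$. By Lemma 8(b), $V_{I_0,J_0}\gtrsim\omega^2$ with high probability. There are three cases.

- If $I\le I_0$, then (10) and (11) give $\ell_q\gtrsim I_0^{-\beta}/\log I_0\gtrsim\omega/\log n$.
- If $I>I_0$ and $J\ge J_0$, then (10) and monotonicity give $\ell_q\gtrsim\omega$.
- If $I>I_0$ and $J<J_0$, then (12) gives $\ell_q\ge c\omega-C\omega I_0^{-1/2}\log n\gtrsim\omega$.

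This proves (a).

(b) Take $1<\kappa'<\kappa$. If $I\le2$, then (10) gives $\ell_q\gtrsim1$. If $I\ge3$ and $J\ge n$, then (10) gives $\ell_q^2\ge V_{3,n}/2\gtrsim1$ with high probability.

In the remaining case use (12). Its second term is $o(1)$ for $J\le\sqrt n$ and $O(\log n)$ for $\sqrt n<J<n$. In both ranges it is negligible compared with the first term, so $\ell_q\gtrsim1$.

Only $J\le n$ was used in (12), so the statements about $\rho$ follow from Lemma 6. ∎

**Proof of Theorem 2.** (a) Let $F=f-\eta(\Lambda/K)f$. Since $k\ge K$, we have $S_Jf-f=S_JF-F$. By (3) and Lemma 7, with probability $1-O(1/\log K)$,

$$\|S_Jf-f\|_{L^q(P)}\lesssim K^{\kappa-1}\log^2K.$$

Truncation in $z$ is a contraction of $H$, and by Assumption 2 it changes $f(\cdot|x)$ by $O(I^{-\beta})$. Adding the bound of Lemma 8(a),

$$
\ell_q(\widehat f_{I,J})\lesssim I^{-\beta}+K^{\kappa-1}\log^2K+\sqrt{IK^p/n}\,\log n\lesssim n^{-\alpha(\kappa)}\log^2n.\tag{13}
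$$

(b) Write $L=\ell_2(\widehat f_{I,J})^2$. Apply Lemma 8(b) to the $O(\log^2n)$ pairs obtained by rounding grid points down to powers of two. With (10), this shows that $L\gtrsim IJ/n$ on the whole grid, with high probability. By (F1), Cauchy–Schwarz and Lemma 8(a), we also have $\sup_x\|\widehat f_{I,J}(\cdot|x)\|_H\lesssim\sqrt J$ on the grid.

Condition on such a training sample, and write $\varepsilon=\widehat f_{I,J}-f$. The validation score of $\widehat f_{I,J}$, minus that of $f$, is an average of copies of

$$\|\varepsilon(\cdot|X)\|_H^2+2\langle\varepsilon(\cdot|X),f(\cdot|X)\rangle_H-2\varepsilon(Z|X).$$

This variable has mean $L$ and is $O(I+J)$. Its second moment is $O(JL)$ because $f$ is bounded. By Bernstein's concentration inequality and a union bound, with high probability every average differs from its mean by at most

$$L/4+C(I+J)\log n/n.$$

This is at most $L/2$, since $I,J\ge\log^2n$ and $L\gtrsim IJ/n$. Hence the selected pair has at most three times the smallest value of $L$ on the grid. For large $n$ the grid contains all pairs used in (a), which proves (b). ∎

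**Proof of Proposition 3.** (a) If $J_n$ exceeds a large constant, take one plate with $k_0=K=\nu_{J_n}$, and set $g=AU/K$. This function is uniformly bounded and Lipschitz, by Lemma 5(i) and (F4).

Build $\rho$ as in Lemma 6 from the single ball at the center of the plate. That ball has $P$-mass $\gtrsim K^{-p+p/r}$, so Lemma 5(ii) gives

$$\|g-S_{J_n}g\|_{L^q(P)}\gtrsim AK^{-1-p/Q}.$$

For $(a,\gamma)$ close to $(0,1)$, this is $\gtrsim J_n^{(\sigma'-1)/p}$. If $J_n$ is below the constant, a fixed higher eigenfunction serves as $g$.

Define $f_n$ by (11). The three cases in the proof of Theorem 1(a), with $\sigma'$ in place of $\kappa'$, give the claim.

(b) The proof of Lemma 8(a) is unchanged by the weights $\eta(\nu_j/K)\in[0,1]$. By (3), the bound (13) therefore holds for $\ell_\infty(\widetilde f)$ with $K^{-1}$ as its second term. All three terms are then $O(n^{-\alpha(0)}\log n)$. ∎
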